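# On Convergence of Emphatic Temporal-Difference Learning without Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2015) proved that emphatic temporal-difference learning, ETD(λ), converges almost surely under off-policy training, provided that the target policy terminates with probability one. We remove this hypothesis. Without it, the mean of the follow-on trace is unbounded and the usual emphasis weights are infinite. We show that the unmodified algorithm still converges, to the solution of a projected Bellman equation whose weights we identify. The stepsize conditions change. For nonterminating problems with noisy rewards and a unique solution, and stepsizes $\alpha_t\downarrow0$, convergence in probability holds if and only if $\sum_t\alpha_t\log(1/\alpha_t)=\infty$. Almost sure convergence holds if and only if, in addition, $\sum_t\alpha_t<\infty$. For polynomial stepsizes the error has exact order $1/\log t$ in probability. We also give one data-driven stepsize rule that yields almost sure convergence with or without termination, and we treat ELSTD(λ) and average-reward problems.

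## 1 Introduction

We study policy evaluation in a finite Markov decision process (MDP). The data are a single trajectory of a *behavior* policy, and the goal is a linear approximation of the value function of a different *target* policy. Ordinary temporal-difference (TD) learning can diverge in this off-policy setting (Tsitsiklis and Van Roy, 1997). The ETD(λ) algorithm of Sutton, Mahmood and White (2016) restores stability by weighting its updates with a *follow-on trace* of importance sampling ratios.

Yu (2015, Theorem 2.2) proved that ETD(λ) converges almost surely for stepsizes of order $1/t$. Yu (2016) treated slowly diminishing stepsizes for constrained versions of the algorithm, and discussed singular mean matrices. Liu, Chen and Zhang (2025) derived convergence from a general stability theorem for Markovian noise. All these results on ETD(λ) assume that the target policy terminates with probability one, discounting being a special case. The assumption keeps the mean of the trace bounded, and it excludes undiscounted continuing problems.

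The same boundary appears in other work. Hallak et al. (2016) give the follow-on trace its own decay factor $\beta<1$. They note that $\beta=1$ corresponds to the importance sampling method that Precup, Sutton and Dasgupta (2001) analyzed for episodic tasks. He et al. (2023) average an undamped trace over time, and show that the *expected* update has the on-policy fixed point. Other approaches to such problems use gradient-TD updates (Zhang et al., 2021), learned density ratios (Hallak and Mannor, 2017), or tabular representations (Blaser, Wang and Zhang, 2026). We know of no convergence theorem for the ETD(λ) iterates without termination.

Our main theorem contains Yu's and does not assume termination. For nonterminating problems we prove the following (Theorems 2.1 and 2.2).

1. ETD(λ) solves a projected Bellman equation whose weights mix the stationary distributions of the target policy. Each recurrent class is weighted by its inflow of interest divided by a relative entropy rate.
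2. Almost sure convergence holds when $\sum_t\alpha_t<\infty$ and $\sum_t\alpha_t\log(1/\alpha_t)=\infty$. The second condition alone gives convergence in probability. With noisy rewards, these conditions are also necessary.
3. A data-driven stepsize gives almost sure convergence without knowledge of whether the problem terminates.

The earlier proofs average the updates against the stationary law of the traces, and here that average does not exist. We use instead a Poisson equation whose solution depends on the stepsize and contains the term $F\log(\alpha F)$, where $F$ is the follow-on trace. We combine it with a logarithmic Lyapunov function for the parameter and a concave one for the trace.

Poisson equations and perturbed Lyapunov functions are standard in stochastic approximation (Benveniste et al., 1990; Kushner and Yin, 2003). The logarithm also has a known source. A recursion $F_t=\Delta_tF_{t-1}+1$ with independent factors of mean one typically has a tail of order $1/x$, with $\mathbb E[\Delta\log\Delta]$ in the denominator of the constant (Kesten, 1973; Goldie, 1991). Its partial sums obey a weak law with normalization $t\log t$ (see Jakubowski and Szewczak, 2020). Those results motivate our weights but are not used in the proofs. For stepsize conditions under noise with a finite moment of order $p>1$, see Nguyen et al. (2026).

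Section 2 states the problem and the results. Section 3 studies the traces and the least-squares algorithm ELSTD(λ), and Section 4 studies ETD(λ). Appendices A–C contain the remaining proofs.

## 2 Emphatic TD Algorithms without Termination

### 2.1 The Policy Evaluation Problem

The state space $\mathcal S$ and the action space are finite. A behavior policy $\pi^o$ generates states, actions and rewards $(S_t,A_t,R_t)$. Given all states and actions, the rewards are independent. The law of $R_t$ depends only on $(S_t,A_t,S_{t+1})$ and has finite variance.

The target policy is $\pi\ne\pi^o$. Let $P$ and $P^o$ be the transition matrices of $\pi$ and $\pi^o$, and let $r$ be the expected one-stage reward under $\pi$. We are given discount factors $\gamma(s)\in[0,1]$, bootstrapping parameters $\lambda(s)\in[0,1]$, interests $i(s)\ge0$ and features $\phi(s)\in\mathbb R^n$. Write $\Gamma=\operatorname{diag}(\gamma)$ and $\Lambda=\operatorname{diag}(\lambda)$, and let $\Phi$ have rows $\phi(s)^\top$. The Bellman equation is
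$$v=r+P\Gamma v.\tag{2.1}$$

**Assumption 2.1.**

(i) $P^o$ is irreducible, and $\pi^o(a\mid s)>0$ whenever $\pi(a\mid s)>0$.

(ii) $I-P\Gamma\Lambda$ is invertible.

Yu (2015) assumes that $I-P\Gamma$ is invertible. The weaker condition (ii) says only that the multistep Bellman operator is defined. It holds for every $\pi$ and $\gamma$ if $\lambda(s)<1$ for all $s$.

### 2.2 Algorithms

Let $\rho(s,a)=\pi(a\mid s)/\pi^o(a\mid s)$, with $0/0=0$. Abbreviate $\rho_t=\rho(S_t,A_t)$, $\gamma_t=\gamma(S_t)$, and so on. Following Hallak et al. (2016), we allow the follow-on trace a decay $\beta(s)\in[\gamma(s),1]$. The original algorithm is the case $\beta=\gamma$. From any $e_0$, $\theta_0$ and $F_0\ge0$, ETD(λ) computes
$$
\begin{aligned}
F_t&=\beta_t\rho_{t-1}F_{t-1}+i(S_t),\qquad M_t=\lambda_ti(S_t)+(1-\lambda_t)F_t,\\
e_t&=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+M_t\phi(S_t),\\
\theta_{t+1}&=\theta_t+\alpha_t\rho_te_t\big(R_t+\gamma_{t+1}\phi(S_{t+1})^\top\theta_t-\phi(S_t)^\top\theta_t\big).
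\end{aligned}\tag{2.2}
$$
The last line is $\theta_{t+1}=\theta_t+\alpha_t(H_t\theta_t+g_t)$, where
$$H_t=\rho_te_t\big(\gamma_{t+1}\phi(S_{t+1})-\phi(S_t)\big)^\top,\qquad g_t=\rho_te_tR_t.$$
ELSTD(λ) outputs $-C_t^{-1}b_t$, where
$$C_{t+1}=(1-\alpha_t)C_t+\alpha_tH_t,\qquad b_{t+1}=(1-\alpha_t)b_t+\alpha_tg_t.$$

We now describe the limit. Let $d^o$ be the stationary distribution of $P^o$, and put $\iota(s)=d^o(s)i(s)$ and $Q=P\operatorname{diag}(\beta)$. Let $\mathcal R_1,\dots,\mathcal R_J$ be the recurrent classes of $P$ on which $\beta\equiv1$. We call the problem *terminating* if $J=0$, which is equivalent to invertibility of $I-Q$, and *nonterminating* otherwise.

Let $d_j$ be the stationary distribution of $P$ on $\mathcal R_j$. Let $\omega_j(s)$ be the probability that the killed chain with transition matrix $Q$ reaches $\mathcal R_j$ from $s$. Define
$$\mu_j=\iota^\top\omega_j,\qquad \kappa_j=\sum_sd_j(s)\sum_a\pi(a\mid s)\log\rho(s,a).$$
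The relative entropy rate $\kappa_j$ is positive. Otherwise the policies would agree on $\mathcal R_j$, which would then be closed under $P^o$ and hence equal to $\mathcal S$.

**Assumption 2.2.** If $J\ge1$, then $\mu_j>0$ for some $j$.

This is automatic for positive interests. It also loses nothing under the usual initialization $F_0=i(S_0)$, $e_0=i(S_0)\phi(S_0)$. The traces then vanish at all states that $Q$ cannot reach from $\{i>0\}$. If every $\mu_j$ is zero, setting $\beta=\gamma=0$ at those states leaves the iterates unchanged and gives $J=0$.

The two cases differ in three quantities:

| | terminating | nonterminating |
|---|---|---|
| follow-on weights $\bar f^\top$ | $\iota^\top(I-Q)^{-1}$ | $\sum_j(\mu_j/\kappa_j)\,d_j^\top$ |
| effective stepsize $\ell(\alpha)$ | $\alpha$ | $\alpha\log(1/\alpha)$ |
| noise level $\varepsilon(\alpha)$ | $\alpha^p$ | $\alpha$ |

Here $p\in(1,3/2]$ is a problem-dependent exponent supplied by Proposition 3.1. In both cases put
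$$\bar m^\top=\bar f^\top(I-Q\Lambda),\qquad \bar M=\operatorname{diag}(\bar m),\qquad P^\lambda=I-(I-P\Gamma\Lambda)^{-1}(I-P\Gamma),$$
$$C=-\Phi^\top\bar M(I-P^\lambda)\Phi,\qquad b=\Phi^\top\bar M(I-P\Gamma\Lambda)^{-1}r.$$
For terminating problems with $\beta=\gamma$, these are the $\bar M$, $C$ and $b$ of Yu (2015).

Let $\Theta^*=\{\theta:C\theta+b=0\}$. If $C$ is nonsingular, this set is a single point $\theta^*$. It is nonempty whenever (2.1) is solvable (Proposition C.1), and so in every terminating problem.

### 2.3 Convergence Results

Assumptions 2.1 and 2.2 are in force from now on, and the initial conditions are arbitrary.

**Assumption 2.3.** The stepsizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, and $\alpha_t\to0$.

We consider the two conditions
$$\text{(S1)}\quad\sum_t\ell(\alpha_t)=\infty,\qquad\qquad\text{(S2)}\quad\sum_t\varepsilon(\alpha_t)<\infty.$$
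We also consider a data-driven rule. Let $X_t$ be the follow-on trace with unit interest, so that $X_0=1$ and $X_t=\beta_t\rho_{t-1}X_{t-1}+1$. The rule is
$$\alpha_t=\frac1{\Sigma_t\log\Sigma_t},\qquad \Sigma_t=2+X_0+\dots+X_t.\tag{2.3}$$

**Theorem 2.1 (Convergence of ETD(λ), with or without termination).** Suppose $\Theta^*\neq\emptyset$.

(i) Under Assumption 2.3, (S1) and (S2), $\theta_t$ converges almost surely to a point of $\Theta^*$.

(ii) The same conclusion holds for the stepsizes (2.3).

(iii) Under Assumption 2.3 and (S1), if $C$ is nonsingular, then $\theta_t\to\theta^*$ in probability.

Since the initial conditions are arbitrary, eventual monotonicity of the stepsizes suffices. In a terminating problem, $\alpha_t=O(1/t)$ implies (S2). Part (i) therefore contains Theorem 2.2 of Yu (2015).

Say that the rewards are *noisy* if, from every state, some transition that is possible under $\pi$ has a reward of positive variance.

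**Theorem 2.2 (Sharpness).** Suppose the problem is nonterminating, $C$ is nonsingular, the rewards are noisy, and Assumption 2.3 holds.

(i) $\theta_t\to\theta^*$ in probability if and only if $\sum_t\alpha_t\log(1/\alpha_t)=\infty$.

(ii) $\theta_t\to\theta^*$ almost surely if and only if
$$\sum_t\alpha_t\log(1/\alpha_t)=\infty\qquad\text{and}\qquad\sum_t\alpha_t<\infty.$$
If $\sum_t\alpha_t=\infty$, then $\sup_t|\theta_t|=\infty$ almost surely.

(iii) If $\alpha_t\asymp t^{-a}$ with $0<a\le1$, there are $c,K>0$ such that, for all $z>0$,
$$\limsup_t\mathbb P\Big(|\theta_t-\theta^*|>\frac z{\log t}\Big)\le\frac Kz,\qquad \liminf_t\mathbb P\Big(|\theta_t-\theta^*|\ge\frac c{\log t}\Big)\ge c.$$

**Theorem 2.3 (Convergence of ELSTD(λ)).** Suppose the problem is nonterminating.

(i) Under Assumption 2.3, (S1) and (S2), $(C_t,b_t)/\sum_{k<t}\ell(\alpha_k)\to(C,b)$ almost surely.

(ii) If $\alpha_t=1/(t+1)$, then $(C_t,b_t)-(C,b)\log t$ is bounded in probability.

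Hence, for nonsingular $C$, $-C_t^{-1}b_t\to\theta^*$ almost surely in case (i) and in probability in case (ii).

Suppose that $\beta\equiv1$, that $\lambda<1$ is constant, and that $P$ has one recurrent class, with stationary distribution $d_\pi$. Then $\bar m$ is a positive multiple of $d_\pi$. So $C\theta+b=0$ is the on-policy TD(λ) equation, whatever the behavior policy and the interests. For undiscounted problems one also wants to center the rewards.

**Corollary 2.1 (Average reward).** In the setting just described, let $\gamma\equiv1$. Replace $R_t$ in (2.2) by $R_t-\hat r_t$, where
$$\hat r_{t+1}=\hat r_t+\alpha_tF_t\rho_t(R_t-\hat r_t).$$
Use stepsizes as in Theorem 2.1(i) or (ii). Then, for arbitrary features, almost surely $\hat r_t\to\bar r=d_\pi^\top r$ and $\theta_t$ converges to a solution of
$$\Phi^\top\operatorname{diag}(d_\pi)(I-\lambda P)^{-1}\big(r-\bar r\mathbf 1+P\Phi\theta-\Phi\theta\big)=0.$$

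This is the equation solved by on-policy average-reward TD(λ) (Tsitsiklis and Van Roy, 1999).

**Remark 2.1 (On stepsizes).** In the setting of Theorem 2.2, take $\alpha_t=1/(t\log^xt)$ for large $t$. For $x\le1$, the iterates converge in probability but are almost surely unbounded. For $1<x\le2$, they converge almost surely. For $x>2$, they do not converge to $\theta^*$. Theorem 2.1(i) asks for $\sum_t\alpha_t=\infty$ in terminating problems and $\sum_t\alpha_t<\infty$ in the others, which is the reason for introducing (2.3).

**Remark 2.2 (On speed).** By Theorem 2.2(iii), no polynomial stepsize gives a polynomial rate without termination. The algorithm is consistent in this regime, but slow.

## 3 Properties of Trace Iterates and Convergence Analysis of ELSTD(λ)

Let $\mathcal F_t$ be generated by $S_0,A_0,R_0,\dots,S_t$, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. The positive constants $K$ and $c$ may change from line to line. They may depend on the problem and on $(e_0,F_0)$, but not on time or, unless stated, on the stepsizes.

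We use three standard facts (Robbins and Siegmund, 1971; Neveu, 1975).

- If nonnegative adapted variables satisfy $\mathbb E_tZ_{t+1}\le Z_t-a_t+a_t'$, then $\sum a_t<\infty$ almost surely on $\{\sum a_t'<\infty\}$.
- A martingale with square-integrable increments converges almost surely on the event that their conditional variances are summable.
- Events $E_t\in\mathcal F_{t+1}$ occur infinitely often almost surely on $\{\sum\mathbb P_t(E_t)=\infty\}$ (conditional Borel–Cantelli).

### 3.1 Properties of Trace Iterates

The three propositions below are proved in Appendix A. Put $\Delta_t=\beta_t\rho_{t-1}$ and $D_{k,t}=\Delta_{k+1}\cdots\Delta_t$, so that $X_t=\sum_{k=0}^tD_{k,t}\ge1$. With $c_0=1/(1+\max\rho)$, we have $c_0X_{t+1}\le X_t$.

**Proposition 3.1 (Moments).**

(i) $F_t+|e_t|\le KX_t$.

(ii) For each $q\in(0,1)$ there is $\varrho<1$ with $\mathbb E_tD_{t,t+m}^q\le K\varrho^m$. In the terminating case, this also holds for some exponent $q=p\in(1,3/2]$.

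(iii) For $q\in(0,1)$ and $\alpha\in(0,1]$, we have $\mathbb EX_t^q\le K$ and $\mathbb E\min\{1,\alpha X_t\}\le K\alpha(1+\log(1/\alpha))$.

For $q\in\{\frac14,\frac12\}$ and $\alpha\in(0,1]$, define
$$\chi_{q,t}(\alpha)=\min\{(\alpha X_t)^{3/2},(\alpha X_t)^q\}+\varepsilon(\alpha)X_t^q.$$
These quantities will dominate our error terms.

**Proposition 3.2 (A Lyapunov function for the trace).** There is a function $\Psi_{q,t}(\alpha)$ of $(\alpha,S_t,X_t)$, nondecreasing in $\alpha$, such that
$$0\le\Psi_{q,t}(\alpha)\le K\min\{\alpha X_t,(\alpha X_t)^q\},$$
$$\mathbb E_t\Psi_{q,t+1}(\alpha)\le\Psi_{q,t}(\alpha)-\chi_{q,t}(\alpha)+K\varepsilon(\alpha).$$

Call a scalar sequence *trace-linear* if it has the form
$$h_t=e_t^\top\psi(S_t,A_t,S_{t+1},R_t)+F_t\,\psi_0(S_t,A_t,S_{t+1},R_t),$$
with $\psi$ and $\psi_0$ affine in the reward. Then $\mathbb E_th_t^2\le KX_t^2$. Also, $\mathbb E_th_t=e_t^\top\hat\psi(S_t)+F_t\hat\psi_0(S_t)$, where hats denote conditional means given $S_t$. Define
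$$w=(I-P\Gamma\Lambda)^{-1}\hat\psi,\qquad y(s)=\phi(s)^\top w(s),\qquad \bar h=\bar m^\top y+\bar f^\top\hat\psi_0,\tag{3.1}$$
where the inverse acts on each component of $\hat\psi$. Vectors and matrices are treated entrywise. For the sequences $H_t$ and $g_t$ of Section 2.2, this gives $\bar H=C$ and $\bar g=b$.

**Proposition 3.3 (A stepsize-dependent Poisson equation).** For every trace-linear $h_t$ there is a function $U_t(\alpha)$ of $(\alpha,S_t,e_t,F_t,X_t)$ such that, for $\alpha\in(0,1]$,
$$\big|\mathbb E_t[\alpha h_t+U_{t+1}(\alpha)]-U_t(\alpha)-\ell(\alpha)\bar h\big|\le K\varepsilon(\alpha)X_t^{1/4},\tag{3.2}$$
$$|U_t(\alpha)|+\alpha|\partial_\alpha U_t(\alpha)|\le K(\alpha X_t)^{3/4}\quad\text{if }\alpha X_t\le1.\tag{3.3}$$
The constants depend on $h$ only through a bound on the coefficients of $\psi$ and $\psi_0$.

Propositions 3.2 and 3.3 hold pointwise in $\alpha$, so they also apply when $\alpha$ is $\mathcal F_t$-measurable.

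### 3.2 Averaging Results

Let $\alpha_t\in(0,1]$ be adapted and nonincreasing, and put
$$u_t=\alpha_tX_t,\qquad\chi_t=\chi_{1/2,t}(\alpha_t),\qquad\zeta_t=(1-\alpha_{t+1}/\alpha_t)\,u_t^{3/4}.$$
Since $\Psi$ is monotone in $\alpha$, Proposition 3.2 and the Robbins–Siegmund theorem give
$$\sum_t\varepsilon(\alpha_t)<\infty\ \text{ a.s.}\quad\Longrightarrow\quad\sum_t\chi_t<\infty\ \text{ and }\ u_t\to0\ \text{ a.s.}\tag{3.4}$$
For deterministic stepsizes we also have
$$\sum_{j=k}^{t-1}\mathbb E\chi_j\le K\alpha_k^{1/2}+K\sum_{j=k}^{t-1}\varepsilon(\alpha_j),\qquad\sum_{j\ge k}\mathbb E\zeta_j\le K\alpha_k^{3/4}.\tag{3.5}$$
The first bound follows by telescoping Proposition 3.2 and using $\mathbb EX_k^{1/2}\le K$. The second follows from
$$\mathbb E\zeta_j\le K(\alpha_j-\alpha_{j+1})\alpha_j^{-1/4}\le K\int_{\alpha_{j+1}}^{\alpha_j}x^{-1/4}dx.$$

Call the stepsizes *regular* if $\sum_t(\varepsilon(\alpha_t)+\zeta_t)<\infty$ almost surely. By (3.5), Assumption 2.3 and (S2) imply regularity.

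On $\{u_t\le c_0\}$ we have $\alpha_tX_{t+1}\le1$. Integrating the derivative bound in (3.3) gives, on this event,
$$|U_{t+1}(\alpha_t)-U_{t+1}(\alpha_{t+1})|\le K\zeta_t.\tag{3.6}$$
Together with (3.2), this yields on the same event
$$\alpha_th_t-\ell(\alpha_t)\bar h=U_t(\alpha_t)-U_{t+1}(\alpha_{t+1})+\xi_{t+1}+O(\chi_t+\zeta_t).\tag{3.7}$$
Here $\xi_{t+1}$ is $\alpha_th_t+U_{t+1}(\alpha_t)$ minus its conditional mean, and is set to zero when $u_t>c_0$. It is a martingale difference with $\mathbb E_t|\xi_{t+1}|^2\le K\chi_t$.

**Theorem 3.1.** For regular stepsizes and trace-linear $h_t$, the series $\sum_t\big(\alpha_th_t-\ell(\alpha_t)\bar h\big)$ converges almost surely.

*Proof.* By (3.4), the identity (3.7) holds for all large $t$, and $U_t(\alpha_t)\to0$. The martingale series converges, and the remainders are summable. ∎

**Proof of Theorem 2.3.** We treat $C_t$. The argument for $b_t$ is identical.

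(i) Let $L_t=\sum_{k<t}\ell(\alpha_k)$. By Theorem 3.1, almost surely
$$C_t=L_tC+O(1)-\sum_{k<t}\alpha_kC_k.$$
Since $\sum\alpha_k<\infty$, Gronwall's inequality gives $C_t=O(1+L_t)$. The last sum is then $o(L_t)$ by dominated convergence.

(ii) Here $C_t=t^{-1}\sum_{k<t}H_k$. Fix $t\geq1$ and $z\ge1$, and apply (3.7) with the constant stepsize $1/(zt)$. By (3.5), $\sum_{k<t}\mathbb E\chi_k\le Kz^{-1/2}$. So, outside an event of probability at most $Kz^{-1/2}$, we have $u_k\le c_0$ for all $k<t$. On the remaining event, the sum over $k<t$ of the right side of (3.7) has expected norm at most $K$. The sum of the left side is $(C_t-C\log(zt))/z$. Hence
$$\mathbb P\big(|C_t-C\log t|>z^2+|C|\log z\big)\le Kz^{-1/2}.\qquad∎$$

## 4 Convergence Analysis of ETD(λ)

In this section we study the general recursion
$$x_{t+1}=x_t+\alpha_t(H_tx_t+g_t),\tag{4.1}$$
where $H_t$ and $g_t$ are any trace-linear sequences of compatible dimensions. If $\bar Hx^*+\bar g=0$, then $x_t-x^*$ satisfies a recursion of the same kind with $\bar g=0$.

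### 4.1 A Drift Inequality

**Proposition 4.1.** Let $\bar g=0$, let $\alpha_t\in(0,1]$ be adapted and nonincreasing, and let $V_t=\frac12\log(1+|x_t|^2)$. There is an adapted process $W_t$ with
$$W_t\ge V_t-K,\qquad|W_t-V_t|\le Ku_t^{1/4},\tag{4.2}$$
$$W_{t+1}-W_t\le\ell(\alpha_t)\frac{x_t^\top\bar Hx_t}{1+|x_t|^2}-\min\{1,u_t^{3/2}\}+K\varepsilon(\alpha_t)+K\zeta_t+\xi_{t+1},\tag{4.3}$$
where $\mathbb E_t\xi_{t+1}=0$ and $\mathbb E_t\xi_{t+1}^2\le K\chi_t$. The constants depend on $H_t$ and $g_t$ only through a bound on their coefficients.

*Proof.* Put
$$\tilde x_t=\begin{pmatrix}x_t\\1\end{pmatrix},\qquad G_t=\begin{pmatrix}H_t&g_t\\0&0\end{pmatrix},\qquad\nu_t=\frac{\tilde x_t}{|\tilde x_t|},\qquad z_t=\alpha_t|G_t|.$$
Then $V_{t+1}-V_t=\log|\nu_t+\alpha_tG_t\nu_t|$. Moreover $|\nu_{t+1}-\nu_t|\le2z_t$ and $\mathbb E_tz_t^2\le Ku_t^2$. The fraction in (4.3) equals $\nu_t^\top\bar G\nu_t$.

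Take $U_t$ from Proposition 3.3, applied to $G_t$, and define
$$V_t'=V_t+\nu_t^\top U_t(\alpha_t)\nu_t\,\mathbf 1\{u_t\le1\},\qquad W_t=V_t'+K_1\Psi_{1/4,t}(\alpha_t),$$
with $K_1$ chosen below. Then (4.2) holds. We claim that $V_{t+1}'-V_t'\le Y_{t+1}+K\zeta_t$ for an $\mathcal F_{t+1}$-measurable $Y_{t+1}$ satisfying
$$\mathbb E_tY_{t+1}\le\ell(\alpha_t)\nu_t^\top\bar G\nu_t+K_2\chi_{1/4,t}(\alpha_t),\qquad\mathbb E_tY_{t+1}^2\le K\chi_t.\tag{4.4}$$

*Case $u_t\le c_0$.* The indicators at times $t$ and $t+1$ both equal one. For a unit vector $\nu$, the quantity $\log|\nu+y|$ is at most $\nu^\top y+|y|^2/2$, and also at most $|y|$. It is therefore at most $\nu^\top y+2\min\{|y|,|y|^2\}$.

In the correction term at time $t+1$, replace $\alpha_{t+1}$ by $\alpha_t$ using (3.6). Then replace $\nu_{t+1}$ by $\nu_t$ using (3.3). This shows that we may take
$$Y_{t+1}=\nu_t^\top\big[\alpha_tG_t+U_{t+1}(\alpha_t)-U_t(\alpha_t)\big]\nu_t+2\min\{z_t,z_t^2\}+Ku_t^{3/4}z_t.$$
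The last two terms have conditional mean at most $Ku_t^{7/4}$, and $\mathbb E_tY_{t+1}^2\le Ku_t^{3/2}$. So (4.4) follows from (3.2).

*Case $u_t>c_0$.* The correction terms are bounded, so we may take $Y_{t+1}=\log(1+z_t)+K$. Then
$$\mathbb E_tY_{t+1}^2\le K(1+\mathbb E_tz_t^{1/2})\le Ku_t^{1/2},$$
and hence $\mathbb E_tY_{t+1}\le Ku_t^{1/4}$. Since $\ell(\alpha_t)\nu_t^\top\bar G\nu_t$ is bounded and $u_t>c_0$, (4.4) holds again.

Now set $K_1=K_2+1$. Let $\xi_{t+1}$ be $Y_{t+1}+K_1\Psi_{1/4,t+1}(\alpha_t)$ minus its conditional mean. Proposition 3.2 and the monotonicity of $\Psi$ give (4.3). The variance bound holds because
$$\Psi_{1/4,t+1}(\alpha_t)^2\le K\min\{u_t^2,u_t^{1/2}\}\le K\chi_t.\qquad∎$$

### 4.2 Almost Sure Convergence

A matrix is *semistable* if its nonzero eigenvalues have negative real parts and its zero eigenvalue, if present, is semisimple.

**Theorem 4.1.** Suppose $\bar H$ is semistable and $\mathcal X^*=\{x:\bar Hx+\bar g=0\}$ is nonempty. If the stepsizes are regular and satisfy (S1) almost surely, then the recursion (4.1) converges almost surely to a point of $\mathcal X^*$.

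*Proof.* By Lyapunov's theorem, we may change basis so that $\bar H=\operatorname{diag}(\bar H_1,0)$ with $\bar H_1$ negative definite. Fix $x^*\in\mathcal X^*$ and apply Proposition 4.1 to $x_t-x^*$.

The first two terms on the right of (4.3) are nonpositive. The series of the other three converges, by regularity and (3.4). Since $W_t$ is bounded below, it converges, and the first term is summable. As $u_t\to0$, (4.2) shows that $|x_t-x^*|$ converges. By (S1), $(x_t-x^*)^\top\bar H(x_t-x^*)$ tends to zero along a subsequence. Thus $x_t$ has a cluster point $x^\infty\in\mathcal X^*$.

We finish with the usual Fejér argument. Almost surely, $|x_t-x^*|$ converges for every $x^*$ in a countable dense subset of $\mathcal X^*$, and hence for every $x^*\in\mathcal X^*$. For $x^*=x^\infty$, the limit must be zero. ∎

**Lemma 4.1.** The stepsizes (2.3) are regular and satisfy (S1) almost surely.

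*Proof.* For $x\in[\frac12,\frac32]$, let $\alpha_t^{(x)}=1/(\Sigma_t\log^x\Sigma_t)$. These stepsizes are adapted and nonincreasing. Since $\Sigma_t\ge t+3$ and $X_{t+1}\le KX_t$,
$$1-\frac{\alpha^{(x)}_{t+1}}{\alpha^{(x)}_t}\le\log\frac{\alpha^{(x)}_t}{\alpha^{(x)}_{t+1}}\le K\frac{X_t}{\Sigma_t}.$$
Comparison with $\int dy/(y\log^xy)$, using $X_{t+1}\le KX_t$ again, shows that $\sum_t\alpha_t^{(x)}X_t$ is finite for $x>1$ and infinite for $x=1$.

Theorem 3.1 applies to $h_t=X_t$, the follow-on trace for $i\equiv1$, and in that case $\bar h>0$. So, for regular stepsizes, almost surely
$$\sum_t\alpha_tX_t<\infty\iff\sum_t\ell(\alpha_t)<\infty.\tag{4.5}$$

We first show that $\sum_t\varepsilon(\alpha_t^{(1/2)})<\infty$. In the terminating case, this follows from $p>1$. In the nonterminating case, the sequence $\alpha^{(3/2)}$ is regular: it is summable, and its $\zeta_t$ is at most $K\alpha_t^{(9/8)}X_t$. Therefore (4.5) gives
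$$\sum_t\alpha_t^{(1/2)}\le\sum_t\ell(\alpha_t^{(3/2)})<\infty.$$

Since $\alpha_t^{(1/2)}X_t\le1$, (3.4) now gives $\sum_t(\alpha_t^{(1/2)}X_t)^{3/2}<\infty$. The stepsizes (2.3) are $\alpha_t^{(1)}\le\alpha_t^{(1/2)}$, and for them
$$\zeta_t\le K(X_t/\Sigma_t)^{7/4}\log^{-3/4}\Sigma_t\le K(\alpha_t^{(1/2)}X_t)^{3/2}.$$
They are therefore regular, and (S1) follows from (4.5). ∎

**Proof of Theorem 2.1(i) and (ii).** The matrix $C$ is semistable by Proposition C.1. Apply Theorem 4.1, with (3.5) for part (i) and Lemma 4.1 for part (ii). ∎

**Proof of Corollary 2.1.** The pair $(\hat r_t,\theta_t)$ follows (4.1). Its matrix $\bar H$ is block lower triangular, with diagonal blocks $-\bar f^\top\mathbf 1<0$ and $C$. The eigenvalue zero has algebraic multiplicity $\dim\ker C$, and $\ker\bar H$ contains $\{0\}\times\ker C$. So $\bar H$ is semistable.

The first limiting equation is $\hat r=\bar r$, and the second is the one in the corollary. The second is solvable by Proposition C.1(ii), because $v=r-\bar r\mathbf 1+Pv$ is solvable when $P$ has one recurrent class. Apply Theorem 4.1. ∎

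### 4.3 Convergence in Probability

Without (S2), the iterates may make infinitely many large excursions. The next lemma, proved in Appendix B, bounds the probability that one is under way at a given time.

**Lemma 4.2.** Let $0<\eta\le1$ and $t_0<t$. Let $w_k\in[0,1]$ be deterministic, and put $B_k=\sum_{j=k}^{t-1}w_j$. Suppose that, for $t_0\le k<t$,
$$W_{k+1}-W_k\le-w_k\mathbf 1\{W_k>\eta\}+\eta\mathbf 1\{W_k\le\eta\}+\zeta_k'+\xi_{k+1},$$
where $\zeta_k'\ge0$ and the martingale differences satisfy $\sum_{j=k}^{t-1}\mathbb E\xi_{j+1}^2\le\delta(1+B_k)$. Then
$$\mathbb P(W_t>4\eta)\le\mathbb P(W_{t_0}>B_{t_0}/2)+\mathbb P\Big(\sum_{k=t_0}^{t-1}\zeta_k'>\eta\Big)+\frac{64\delta}{\eta^2}.$$

**Proof of Theorem 2.1(iii).** Apply Proposition 4.1 to $x_t=\theta_t-\theta^*$. The matrix $\bar H=C$ is negative definite by Proposition C.1.

Fix $\eta\in(0,1]$. By (4.2), if $W_k>\eta$, then $|x_k|$ or $u_k$ exceeds a positive constant depending on $\eta$. The first two terms in (4.3) then sum to at most $-2c_\eta\ell(\alpha_k)$, for some $c_\eta\in(0,1]$. Also, $\varepsilon(\alpha_k)/\ell(\alpha_k)\to0$. So, for large $t_0$, Lemma 4.2 applies with $w_k=c_\eta\ell(\alpha_k)$ and $\zeta_k'=K\zeta_k$.

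By (S1), the first term in its bound tends to zero as $t\to\infty$ with $t_0$ fixed. By (3.5), the other two can be made to tend to zero as $t_0\to\infty$, uniformly in $t$. Hence $\mathbb P(W_t>4\eta)\to0$. Since $\mathbb Eu_t^{1/4}\to0$ and $\eta$ is arbitrary, (4.2) gives $V_t\to0$ in probability. ∎

Theorem 2.2 is proved in Appendix B.

## Appendix A. Proof Details for Section 3

### A.1 Proof of Proposition 3.1

(i) Take $K_0\ge\max\{F_0,\max i\}$ and $K_1\ge\max\{|e_0|,K_0\max|\phi|\}$. Induction gives $F_t\le K_0X_t$. Since $\gamma\le\beta$, a second induction gives
$$|e_t|\le K_1\big[\lambda_t(\Delta_tX_{t-1}+1)+(1-\lambda_t)X_t\big]=K_1X_t.$$

(ii) The sequence $D_{t,t+m}$, $m\ge0$, is a supermartingale with conditional mean $(Q^m\mathbf 1)(S_t)\le1$. Its conditional law depends only on $S_t$. By the Markov property, it suffices to find one $m$ for which the moment in question is less than one from every state.

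In the terminating case $Q^m\to0$, so such an $m$ exists for the exponent one. It also works for $q<1$ by Jensen's inequality, and for some $p\in(1,3/2]$ by continuity.

In the nonterminating case, take $m=|\mathcal S|$. We have $z^q\le1+q(z-1)$, with equality only at $z=1$. So the moment is less than one unless $D_{t,t+m}=1$ almost surely. In that case the supermartingale property gives $D_{t,t+k}\ge1$ for $k\le m$. As the means are at most one, $\Delta_{t+1}=\dots=\Delta_{t+m}=1$ almost surely. But with positive probability the chain reaches, within $m-1$ steps, a state where the policies differ, and then takes an action with $\rho<1$. This is a contradiction.

(iii) The first bound follows from (ii) and $X_t^q\le\sum_kD_{k,t}^q$. For the second, use first moments for the terms with $t-k<m$ and half moments for the rest:
$$\mathbb E\min\{1,\alpha X_t\}\le\alpha m+K\alpha^{1/2}\varrho^m.$$
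Choose $m=\lceil K(1+\log(1/\alpha))\rceil$. ∎

### A.2 Proof of Proposition 3.2

Choose $m$ so that $D=D_{t,t+m}$ satisfies $\mathbb E_tD^q\le1/12$ and, in the terminating case, $\mathbb E_tD^p\le1/12$. We have $X_{t+m}=DX_t+X'$ with $0\le X'\le K$. Put $u=\alpha X_t$.

We first find a nondecreasing function $\varphi$ with $0\le\varphi(u)\le K\min\{u,u^q\}$ and
$$\mathbb E_t\varphi(\alpha X_{t+m})\le\varphi(u)-c\min\{u^{3/2},u^q\}+K\varepsilon(\alpha).\tag{A.1}$$

*Terminating case.* Let $\varphi(u)=\min\{u^p,u^q\}$. Then $\varphi(zu)\le(z^p+z^q)\varphi(u)$ and $\varphi(u+u')\le3(\varphi(u)+\varphi(u'))$. The left side of (A.1) is therefore at most $\varphi(u)/2+K\alpha^p$. This suffices because $p\le3/2$.

*Nonterminating case.* Let $\varphi(u)=\int_0^u(1+\sqrt y)^{2q-2}dy$. This function is concave with $\varphi'\le1$. Also $|\varphi''|$ is decreasing, and
$$u^2|\varphi''(u)|=(1-q)u^{3/2}(1+\sqrt u)^{2q-3}\ge c\min\{u^{3/2},u^q\}.$$
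Taylor's formula for $D\le1$, and concavity for $D>1$, give
$$\varphi(\alpha X_{t+m})\le\varphi(u)+u\varphi'(u)(D-1)-\tfrac12u^2|\varphi''(u)|(1-D)_+^2+K\alpha.$$
Now $\mathbb E_tD\le1$. Since $(1-D)_+\ge1-D^q$, we also have $\mathbb E_t(1-D)_+^2\ge1/4$. This proves (A.1).

In both cases $\mathbb E_tX_{t+m}^q\le X_t^q/2+K$. Hence $\varphi_\alpha(x)=\varphi(\alpha x)+\varepsilon(\alpha)x^q$ satisfies
$$\mathbb E_t\varphi_\alpha(X_{t+m})\le\varphi_\alpha(X_t)-c\chi_{q,t}(\alpha)+K\varepsilon(\alpha).$$
With this $c$, set $\Psi_{q,t}(\alpha)=c^{-1}\sum_{k=0}^{m-1}\mathbb E_t\varphi_\alpha(X_{t+k})$. It is nondecreasing in $\alpha$, and the drift inequality follows by telescoping. The size bound follows from $X_{t+k}\le KX_t$ and from $\varepsilon(\alpha)x^q\le\min\{\alpha x,(\alpha x)^q\}$ for $x\ge1$. ∎

### A.3 Proof of Proposition 3.3

For two sequences, write $a_t\simeq a_t'$ if
$$a_t-a_t'=v_t-\mathbb E_tv_{t+1}+\mathrm{err}_t,\qquad v_t=v_t'+v_t''\log(\alpha X_t).$$
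Here $v_t'$ and $v_t''$ are functions of $(S_t,e_t,F_t,X_t)$ that do not depend on $\alpha$ and are bounded in absolute value by $KX_t$. We require $\mathrm{err}_t=0$ in the terminating case, and $|\mathrm{err}_t|\le K(1+\log X_t)$ otherwise. This equivalence relation respects linear combinations with coefficients independent of $\alpha$.

Let $L=\ell(\alpha)/\alpha$. It suffices to prove that $\mathbb E_th_t\simeq L\bar h$. Indeed, $U_t(\alpha)=\alpha v_t$ then satisfies (3.2). It satisfies (3.3) because $u(1+|\log u|)\le Ku^{3/4}$ for $u\le1$. The construction will be linear in the coefficients of $h$, which gives the stated uniformity.

*Step 1: functions of the state.* For any function $f$ on $\mathcal S$, irreducibility gives a solution $f'$ of $(I-P^o)f'=f-(d^{o\top}f)\mathbf 1$. Take $v_t=f'(S_t)$, or $v_t=f'(S_t)(\log(\alpha X_t)-\log X_t)$, to obtain
$$f(S_t)\simeq d^{o\top}f,\qquad f(S_t)\log\alpha\simeq(d^{o\top}f)\log\alpha.\tag{A.2}$$

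*Step 2: the follow-on trace.* We claim that, for every $f$,
$$F_tf(S_t)\simeq L\,\bar f^\top f.\tag{A.3}$$
Products of functions on $\mathcal S$ are taken pointwise below. For any $f'$,
$$\mathbb E_t[F_{t+1}f'(S_{t+1})]=F_t(Qf')(S_t)+\big(P^o(if')\big)(S_t).$$
Thus, by (A.2),
$$F_t\big((I-Q)f'\big)(S_t)\simeq\iota^\top f'.\tag{A.4}$$
In the terminating case, the choice $f'=(I-Q)^{-1}f$ proves (A.3).

In the nonterminating case, the right side of (A.4) is $\simeq0$. The Cesàro limit of the powers of $Q$ is $\sum_j\omega_jd_j^\top$. It is the projection onto $\ker(I-Q)$ along the range of $I-Q$. So $f-\sum_j(d_j^\top f)\omega_j$ lies in that range, and
$$F_tf(S_t)\simeq\sum_j(d_j^\top f)\,F_t\omega_j(S_t).\tag{A.5}$$

To evaluate $F_t\omega_j(S_t)$, use
$$v_t=\omega_j(S_t)F_t\log(\alpha F_t),$$
with $0\log0=0$. This has the required form, because $|F_t\log(F_t/X_t)|\le KX_t$. For $z\ge0$ and $0\le a\le\max i$,
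$$|(z+a)\log(z+a)-z\log z|\le K(1+\log^+z).$$
Applying this with $z=\Delta_{t+1}F_t$ and $a=i(S_{t+1})$ gives
$$
\begin{aligned}
F_{t+1}\log(\alpha F_{t+1})={}&\Delta_{t+1}F_t\log(\alpha F_t)+F_t\Delta_{t+1}\log\Delta_{t+1}\\
&+i(S_{t+1})\log\alpha+O(1+\log X_t).
\end{aligned}
$$
Multiply by $\omega_j(S_{t+1})$ and use $Q\omega_j=\omega_j$. We get
$$\mathbb E_tv_{t+1}-v_t=F_tk_j(S_t)+\big(P^o(i\omega_j)\big)(S_t)\log\alpha+O(1+\log X_t),$$
where $k_j(s)=\mathbb E[\omega_j(S_1)\Delta_1\log\Delta_1\mid S_0=s]$. By (A.2),
$$F_tk_j(S_t)\simeq\mu_j\log(1/\alpha).$$

From a state in $\mathcal R_l$, every transition with $\rho>0$ stays in $\mathcal R_l$. There $\beta=1$ and $\omega_j=\mathbf 1\{l=j\}$. Hence $d_l^\top k_j=\kappa_j\mathbf 1\{l=j\}$. Applying (A.5) to $f=k_j$ now gives
$$F_t\omega_j(S_t)\simeq\frac{\mu_j}{\kappa_j}\log(1/\alpha).$$
Substituting this into (A.5) proves (A.3).

*Step 3: the eligibility trace.* Take $w$ and $y$ from (3.1). Since $M_{t+1}=i(S_{t+1})+(1-\lambda_{t+1})\Delta_{t+1}F_t$,
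$$\mathbb E_t[e_{t+1}^\top w(S_{t+1})]=e_t^\top(P\Gamma\Lambda w)(S_t)+\big(P^o(iy)\big)(S_t)+F_t\big(Q(I-\Lambda)y\big)(S_t).$$
With $v_t=e_t^\top w(S_t)$, relations (A.2) and (A.3) give
$$e_t^\top\hat\psi(S_t)\simeq\iota^\top y+L\,\bar f^\top Q(I-\Lambda)y\simeq L\,\bar m^\top y.$$
In the terminating case, the last step uses $L=1$ and $\iota^\top+\bar f^\top Q=\bar f^\top$. In the other case, it uses $\iota^\top y\simeq0$ and $\bar f^\top Q=\bar f^\top$. Adding (A.3) for $f=\hat\psi_0$ completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $E$ be the event that $|\sum_{j=k}^{t-1}\xi_{j+1}|\le\frac\eta2(1+B_k)$ for all $t_0\le k<t$.

For $m\ge0$, consider the indices $k$ with $2^m\le1+B_k<2^{m+1}$. If there are any, let $k_m$ be the smallest. If $E$ fails at one of them, some partial sum of the $\xi_{j+1}$ starting at $j=k_m$ exceeds $\eta2^{m-2}$ in absolute value. By Kolmogorov's maximal inequality, this has probability at most $32\delta\eta^{-2}2^{-m}$. So $\mathbb P(E^c)\le64\delta/\eta^2$.

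Now suppose that $E$ occurs, that $W_{t_0}\le B_{t_0}/2$, and that $\sum\zeta_k'\le\eta$. If there is a last $k\in[t_0,t)$ with $W_k\le\eta$, then
$$W_t\le3\eta-B_{k+1}+\tfrac\eta2(2+B_{k+1})\le4\eta.$$
If there is none, then $W_t\le-B_{t_0}/2+\eta+\frac\eta2(1+B_{t_0})\le4\eta$. ∎

### B.2 Large Traces and Noisy Rewards

Assume the hypotheses of Theorem 2.2, and let $H_t$ be as in Section 2.2. Call a time $k$ *noisy* if $\rho_k>0$ and the reward law at $(S_k,A_k,S_{k+1})$ has positive variance.

**Lemma B.1.** There are $c>0$ and $T_0$ such that, for all $t$, all $T\ge T_0$ and all $1\le z\le T^{3/2}$,
$$\mathbb P_t\big(|e_k|\ge cz\text{ for some noisy }k\in[t,t+T)\big)\ge c\min\{1,T/z\}.$$

*Proof.* Since $C\ne0$, there are $j$ with $\mu_j>0$ and $s^*\in\mathcal R_j$ with $\lambda(s^*)<1$ and $\phi(s^*)\ne0$. Let $F_k'$, $k\ge t$, be the follow-on trace restarted from $F_t'=0$. Put $Z_k=F_k'\omega_j(S_k)\le F_k$. Then
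$$\mathbb E_kZ_{k+1}=Z_k+\big(P^o(i\omega_j)\big)(S_k).$$
This has two consequences. First, $Z_{k+1}\le K(Z_k+1)$, because every possible transition has probability bounded below. Second, $Z_k+f(S_k)-\mu_j(k-t)$ is a martingale when $(I-P^o)f=P^o(i\omega_j)-\mu_j\mathbf 1$.

Let $T'=\lfloor T/2\rfloor$. Let $\sigma$ be the first time that $Z_k\ge z$, capped at $t+T'$, and put $x=\mathbb P_t(Z_\sigma\ge z)$. Optional stopping and Proposition 3.1(ii) give
$$\mu_jT'(1-x)\le\mathbb E_tZ_\sigma+K\le Kzx+z^{1/2}\,\mathbb E_t\big[(F'_{t+T'})^{1/2}\big]+K\le Kzx+KT^{3/4}.$$
Thus $x\ge c\min\{1,T/z\}$ for large $T$.

If $Z_\sigma\ge z$, then $\omega_j(S_\sigma)>0$. So some path of positive $Q$-weight, of length between $1$ and $|\mathcal S|$, leads from $S_\sigma$ to $s^*$. With conditional probability at least $c$, the process follows it with all factors $\Delta$ positive. At the arrival time $k<t+T$, we then have
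$$cz\le M_k|\phi(s^*)|\le|e_k|+K|e_{k-1}|.$$
So one of these two traces has norm at least $cz$. The first time in $[t,t+T)$ with such a trace is a stopping time, and it is noisy with conditional probability at least $c$. ∎

Let $\mathcal G$ be generated by all states and actions. The traces, the matrices $H_t$ and the noisy times are $\mathcal G$-measurable.

**Lemma B.2.** Let $k<t$ and $\theta\in\mathbb R^n$. On the event that $k$ is noisy and $\sum_{k<j<t}\alpha_j|H_j|\le1/2$,
$$\mathbb P\big(|\theta_t-\theta|\ge c\alpha_k|e_k|\ \big|\ \mathcal G,(R_j)_{j\ne k}\big)\ge c.$$

*Proof.* We have $\theta_t-\theta=v+R_kv'$, where $v$ does not involve $R_k$ and
$$v'=\alpha_k\rho_k(I+\alpha_{t-1}H_{t-1})\cdots(I+\alpha_{k+1}H_{k+1})e_k.$$
On the given event, $|v'|\ge\alpha_k\rho_k|e_k|/2$. Projecting on $v'$ gives $|\theta_t-\theta|\ge|v'||R_k-y|$, for some $y$ that does not involve $R_k$. There are finitely many nondegenerate reward laws. So, for small $c$, each satisfies $\mathbb P(|R-y|\ge c)\ge c$ for all $y$. ∎

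The two lemmas combine as follows. There is $c_1>0$ such that, whenever $T\ge T_0$ and $t_0+T\le t$,
$$\sum_{j=t_0}^{t-1}\alpha_j\big(1+\log(1/\alpha_j)\big)\le c_1\quad\Longrightarrow\quad\mathbb P\big(|\theta_t-\theta^*|\ge cT\alpha_{t_0+T}\big)\ge c.\tag{B.1}$$
Indeed, $|H_j|\le KX_j$. So Proposition 3.1(iii) and Markov's inequality bound the probability of $\sum_{j=t_0}^{t-1}\alpha_j|H_j|>1/2$ by $Kc_1$. For small $c_1$, this is at most half the lower bound in Lemma B.1, applied at $t_0$ with $z=T$. On the remaining part of that lemma's event, apply Lemma B.2 to the first noisy time that it provides.

### B.3 Proof of Theorem 2.2

Sufficiency in (i) and (ii) follows from Theorem 2.1.

*Necessity in (i).* If $\sum_t\ell(\alpha_t)<\infty$, then (B.1) applies with $T=T_0$, one sufficiently large $t_0$, and every $t\ge t_0+T_0$. So $\theta_t$ does not converge to $\theta^*$ in probability.

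*Necessity in (ii).* It remains to prove unboundedness when $\sum_t\alpha_t=\infty$. Fix $y\ge1$ and put $z_m=y/\alpha_{2^{m+1}}$. By Cauchy condensation, $\sum_m2^m/z_m=\infty$. The terms with $z_m>2^{3m/2}$ have a finite sum.

For the other large $m$, apply Lemma B.1 on $[2^m,2^{m+1})$ with $z=z_m$. By conditional Borel–Cantelli, almost surely there are infinitely many noisy $k$ with $\alpha_k|e_k|\ge cy$.

Now condition on $\mathcal G$. By Lemma B.2 with $t=k+1$, each such $k$ gives $|\theta_{k+1}|\ge cy$ with probability at least $c$, given the earlier rewards. Conditional Borel–Cantelli then yields $\limsup_t|\theta_t|\ge cy$ almost surely. Let $y\to\infty$.

*Lower bound in (iii).* From here on, constants may depend on $a$ and on the constants in $\alpha_t\asymp t^{-a}$. Apply (B.1) with $T=\lfloor c't^a/\log t\rfloor$ and $t_0=t-T$. Its hypothesis holds for small $c'$ and large $t$, and $T\alpha_t\asymp1/\log t$.

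*Upper bound in (iii).* Fix a large $z$. For large $t$, put $\tau=z/\log t\le1$ and $t_0=\lceil t/2\rceil$. On $[t_0,t]$, the rescaled error $x_k=(\theta_k-\theta^*)/\tau$ satisfies
$$x_{k+1}=x_k+\alpha_k'\big(\tau H_kx_k+H_k\theta^*+g_k\big),\qquad\alpha_k'=\alpha_k/\tau\le1.$$
Apply Proposition 4.1 to this recursion, with $u_k=\alpha_k'X_k$. Its constants do not depend on $\tau$. For large $t$,
$$\tau\ell(\alpha_k')\ge\tfrac a2\,\alpha_k\log t,\qquad\varepsilon(\alpha_k')=z^{-1}\alpha_k\log t,\qquad\alpha_k\log t\le1.$$
As in Section 4.3, when $W_k>1$ the first two terms of (4.3) sum to at most $-2c\alpha_k\log t$, with $c$ independent of $z$. So, for large $z$, Lemma 4.2 applies with $\eta=1$ and $w_k=c\alpha_k\log t$.

By (3.5), we may take $\delta=K/z$ for large $t$, and the sum of the $\zeta_k$ tends to zero in probability. Also $B_{t_0}\ge c\log t$. On the other hand, Theorem 2.1(iii) and (4.2) show that $W_{t_0}/\log\log t$ is bounded in probability. Therefore
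$$\limsup_t\mathbb P(W_t>4)\le K/z.$$
By (4.2), $W_t\le4$ implies $|x_t|\le K$, that is, $|\theta_t-\theta^*|\le Kz/\log t$. Rescaling $z$ and enlarging $K$ gives the bound for all $z>0$. ∎

## Appendix C. Semistability of the Matrix $C$

For terminating problems with $\beta=\gamma$, negative semidefiniteness of $C$ is due to Sutton et al. (2016). Its definiteness when nonsingular is due to Yu (2015, Proposition C.2). We need a version for the weights of Section 2.2.

**Proposition C.1.**

(i) $x^\top Cx\le0$ for all $x$, and equality implies $Cx=C^\top x=0$. Hence $C$ is semistable, and it is negative definite if it is nonsingular.

(ii) If (2.1) has a solution, then $\Theta^*\ne\emptyset$.

*Proof.* The inverse of $I-P\Gamma\Lambda$ is nonnegative, and $P^\lambda=(I-P\Gamma\Lambda)^{-1}P\Gamma(I-\Lambda)$. Thus $P^\lambda\ge0$ and $(I-P^\lambda)\mathbf 1\ge0$. In both cases $\bar f^\top Q\le\bar f^\top$ and $P\Gamma\le Q$. Therefore
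$$0\le\bar f^\top(I-\Lambda)\le\bar m^\top\le\bar f^\top(I-P\Gamma\Lambda),$$
$$\bar m^\top P^\lambda\le\bar f^\top P\Gamma(I-\Lambda)\le\bar f^\top(I-\Lambda)\le\bar m^\top.$$
Put $N=\bar M(I-P^\lambda)$. For any $v$,
$$
\begin{aligned}
2v^\top Nv={}&\sum_{s,s'}\bar m_sP^\lambda_{ss'}(v_s-v_{s'})^2+\sum_s\bar m_s\big(1-(P^\lambda\mathbf 1)_s\big)v_s^2\\
&+\sum_s(\bar m^\top-\bar m^\top P^\lambda)_s\,v_s^2,
\end{aligned}
$$
and every term is nonnegative. If the total is zero, the vanishing of the first two sums gives $Nv=0$. Positive semidefiniteness gives $(N+N^\top)v=0$, so $N^\top v=0$ as well.

Taking $v=\Phi x$ proves the first assertion of (i). It follows that $\ker C=\ker C^\top$. So the range of $C$ is the orthogonal complement of its kernel, and $C$ is negative definite on that range. This proves the rest of (i).

For (ii), let $v$ solve (2.1). Then $b=\Phi^\top Nv$. If $C^\top x=0$, then $x^\top Cx=0$, so $N^\top\Phi x=0$ and $x^\top b=0$. Hence $b$ lies in the range of $C$. ∎
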